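\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\expect}{\mathbb{E}}

\begin{document}

\title{Distributed Regularized Primal-Dual Method:\\
A Short Convergence Proof without Consensus of the Iterates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Khuzani and Li for the
distributed regularized primal-dual method, under their assumptions and with
their constant. The usual analysis follows the disagreement between the agents
from one iteration to the next. We average over time first. A telescoping sum
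shows that the weight matrix almost fixes the outputs of the algorithm, and a
single inequality then shows that the outputs almost agree. The constant we
obtain is smaller than the original one. In particular, it is independent of the
number of iterations and linear in the inverse spectral gap. The constraint
violation bounds and the rates for the stochastic algorithm follow from the same
argument.
\end{abstract}

\section{Introduction}

Many estimation, control and learning tasks ask a network of agents to minimize a
sum of private costs while communicating only with their neighbors. When the
agents share a set of convex constraints, the problem takes the form
\begin{equation}\label{eq:problem}
\min_{x\in\mathcal X} f(x)\coloneqq\frac1n\sum_{i=1}^n f_i(x),\qquad
\mathcal X\coloneqq\{x\in\real^d: g_k(x)\le 0,\ k=1,\dots,m\}.
\end{equation}
Projecting onto $\mathcal X$ can be expensive. The method of Khuzani and Li
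\cite{KL} projects onto a ball containing $\mathcal X$ instead, and handles the
constraints through a regularized Lagrangian. Their main result
\cite[Theorem~2]{KL} bounds the objective error of every agent by an explicit
quantity of order $T^{-1/2}$, up to logarithms, after $T$ iterations. In this
paper, we reprove that result by a more direct route.

\subsection{Contributions}

Our proof starts from the update rule and uses no lemma of \cite{KL}. It rests on
two observations.

First, only the outputs of the agents need to agree. The outputs are time
averages, so they approximately solve the linear system $Z=WZ$, where $W$ is the
weight matrix. The network analysis therefore reduces to one inequality about
approximate solutions of this system, in which neither time nor the stepsize
appears. We never estimate the disagreement between iterates.

Second, the dual update is best handled through the coordinatewise order. The
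order confines the multipliers to a box. It also lets us discard the regularizer
before squaring the update, after which the primal and dual cross terms cancel.

We also deduce the remaining theorems of \cite{KL}, on constraint violation and
on the stochastic algorithm. The proof of the main theorem does not depend on
them.

\subsection{Related Works}

Regularization of the multipliers appears in the work of Koshal, Nedi\'c and
Shanbhag \cite{KNS} and of Mahdavi, Jin and Yang \cite{MJY}. Distributed methods
that combine it with projection onto a ball are studied in \cite{YHX,KL,YPS}.

Several of our ingredients are known. Telescoping the squared primal and dual
distances is the classical analysis of saddle-point sub-gradient methods
\cite{NO}, and it is also the starting point of \cite{KL}. Bounding the
constraint violation by the multipliers follows \cite{NO} as well. An inductive
bound on regularized multipliers is used in \cite{YLXJ}. Treating the projection
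as a small perturbation of linear averaging is taken from \cite{NOP}, and the
mixing estimate $\sqrt n\,\sigma_2(W)^k$ is used in \cite{DAW}.

The works closest to our network argument are those of Lan, Lee and Zhou
\cite{LLZ} and Olshevsky \cite{O14}. In \cite{LLZ}, the consensus residual of a
time average is bounded for a different algorithm, which keeps dual variables for
the consensus constraint. In \cite{O14}, the error bound involves the
disagreement of the time averages together with that of the iterates. The fact
that time averages are almost invariant is the familiar first step in the proof
of the mean ergodic theorem. Our contribution is to use it in place of the
consensus lemma.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:det} recalls the
deterministic algorithm, compares the available analyses, and states the bounds.
Section~\ref{sec:stoch} treats the stochastic algorithm, and
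Section~\ref{sec:concl} concludes. The entire proof of the main theorem is in
Appendices~\ref{app:lemma} and~\ref{app:rate}.

\textbf{Notation}. We write $\|\cdot\|$ for the Euclidean norm and $\Pi$ for
Euclidean projection. The relations $\preceq$, $\prec$ and the positive part
$[\cdot]_+$ act coordinatewise. Logarithms are natural. For a matrix
$Z\in\real^{n\times d}$ with rows $z_1,\dots,z_n$, we put
$\|Z\|_\infty\coloneqq\max_i\|z_i\|$. The Frobenius norm satisfies
$\|Z\|_\infty\le\|Z\|_F\le\sqrt n\,\|Z\|_\infty$.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Lagrangian function}

For a regularization parameter $\eta>0$ and $g\coloneqq(g_1,\dots,g_m)$, agent
$i$ holds the function
\[
L_i(x,\lambda)\coloneqq f_i(x)+\langle\lambda,g(x)\rangle-\frac\eta2\|\lambda\|^2 .
\]
With $\nabla f_i(x)$ and $\nabla g_k(x)$ denoting chosen sub-gradients, we have
\[
\nabla_xL_i(x,\lambda)=\nabla f_i(x)+\sum_{k=1}^m\lambda_k\nabla g_k(x),\qquad
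\nabla_\lambda L_i(x,\lambda)=g(x)-\eta\lambda .
\]

\subsection{Assumptions}

We work under the assumptions of \cite{KL}, and $x_*$ denotes a solution of
\eqref{eq:problem}.

\begin{assumption}\textsc{(Compact Feasible Set)}
The set $\mathcal X$ is non-empty, compact and convex, and lies in the ball
$\ball\coloneqq\{x:\|x\|\le R\}$.
\end{assumption}

\begin{assumption}\label{as:slater}\textsc{(Slater Condition)}
Some point in the relative interior of $\mathcal X$ satisfies $g(x)\prec0$.
\end{assumption}

\begin{assumption}\textsc{(Lipschitz Functions)}
All $f_i$ and $g_k$ are convex, and their sub-gradients at points of $\ball$ have
norm at most $L$. In particular, they are $L$-Lipschitz on $\ball$.
\end{assumption}

\begin{assumption}\label{as:W}\textsc{(Doubly Stochastic Weight Matrix)}
The matrix $W$ is doubly stochastic, and its positive entries are the edges of a
connected undirected graph on $\{1,\dots,n\}$, with loops allowed.
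\end{assumption}

Let $\sigma\coloneqq\sigma_2(W)$ be the second largest singular value of $W$,
with $\sigma=0$ if $n=1$. Multiplication by $W$ replaces each row by a convex
combination of rows, and it preserves the sum of the rows. Moreover, $\sigma$ is
the norm of $W$ on vectors with zero sum. Thus
\begin{equation}\label{eq:W}
\|WZ\|_\infty\le\|Z\|_\infty\ \text{ for all }Z,\qquad
\|W^kZ\|_F\le\sigma^k\|Z\|_F\ \text{ if the rows of $Z$ sum to zero}.
\end{equation}
The constant in \cite[Theorem~2]{KL} is infinite when $\sigma=1$, so we assume
$\sigma<1$ except in Remark~\ref{rem:periodic}.

Assumption~\ref{as:slater} is needed only for the constraint violation bounds. By
the Kuhn--Tucker theorem \cite[Theorem~28.2]{Rock}, it provides a vector
$\lambda_*\succeq0$, independent of $\eta$, such that
\begin{equation}\label{eq:KT}
f(x_*)\le f(x)+\langle\lambda_*,g(x)\rangle\qquad\text{for all }x\in\ball .
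\end{equation}
Taking $x=x_*$ shows that $\lambda_*=0$ whenever $g(x_*)\prec0$.

\section{Distributed Deterministic Primal-Dual Algorithm}\label{sec:det}

Algorithm~\ref{alg} is the method of \cite{KL}. For positive, non-increasing
stepsizes $\alpha(t)$, we write
\[
S_T\coloneqq\sum_{t=0}^{T-1}\alpha(t),\qquad Q_T\coloneqq\sum_{t=0}^{T-1}\alpha^2(t).
\]

\begin{algorithm}[h]
\caption{\textsc{Distributed Regularized Primal-Dual Method} \cite{KL}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialize}: $x_i(0)=0$ and $\lambda_i(0)=0$ for all $i$.
\For{$t=0,1,2,\dots$ at each agent $i$}
\State $d_i(t)=\nabla_xL_i(x_i(t),\lambda_i(t))$ and
$\gamma_i(t)=\lambda_i(t)+\alpha(t)\big(g(x_i(t))-\eta\lambda_i(t)\big)$.
\State $x_i(t+1)=\Pi_{\ball}\big(\sum_jW_{ij}(x_j(t)-\alpha(t)d_j(t))\big)$ and
$\lambda_i(t+1)=\big[\sum_jW_{ij}\gamma_j(t)\big]_+$.
\EndFor
\State \textbf{Output}: $\widehat x_i(T)=S_T^{-1}\sum_{t=0}^{T-1}\alpha(t)x_i(t)$.
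\end{algorithmic}
\end{algorithm}

\subsection{Comparison with Related Analyses}

The proof in \cite{KL} bounds the multipliers through a quadratic recursion with
a tuned parameter and an inequality for sums of products. It then expands
$x_i(t)-x_j(t)$ in powers of $W$, splits the resulting sum at a mixing time, and
controls ratios of stepsizes with a further lemma. We know of no other published
proof of the theorem.

Standard tools suggest two shorter routes. One estimates the disagreement of the
iterates in the Frobenius norm, as in \cite[Lemma~6]{O20} and
\cite[Lemma~3.1]{WYDW}. Passing to a single agent then costs a factor $\sqrt n$.
This does not give the full theorem, whose constant is polylogarithmic in $n$ for
a fixed spectral gap when $\eta\ge nm^{3/2}LR$.

The other route combines \cite{NOP} with \cite{DAW}. It writes the iteration as
perturbed averaging and solves it as a convolution. It then bounds each power of
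$W$ in two ways, splits the convolution, sums the geometric tail, and sums again
over time. We keep only the first of these steps. The others are replaced by one
summation by parts and the inequality \eqref{eq:absorb}. The resulting argument
applies even when the iterates never agree (Remark~\ref{rem:periodic}).

\begin{remark}
Two steps in \cite{KL} need repair as printed. The estimate
$\|g(x)\|^2\le mL^2R^2$ fails if one adds a redundant constraint $g_k\equiv-c$
with $c$ large. Also, the proof of \cite[Lemma~8]{KL} replaces
$\sum_l|W_{il}-W_{jl}|W_{lr}$ in an upper bound by $|[W^2]_{ir}-[W^2]_{jr}|$,
which can be smaller. We use neither step, and our proof confirms that the
theorem holds as stated.
\end{remark}

\subsection{Convergence Rate and Constraint Violation Bounds}

Our bounds involve the three constants
\[
a\coloneqq\frac{mLR}{\eta},\qquad D\coloneqq L(1+2a),\qquad
\tau\coloneqq\left\lceil\frac{\log(2\sqrt n)}{1-\sigma}\right\rceil .
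\]
We begin with an estimate for general stepsizes.

\begin{lemma}\label{lem:main}
Let $\alpha(t)$ be positive and non-increasing, with $\eta\alpha(0)\le1$. For
every agent $i$ and every $T\ge1$,
\begin{equation}\label{eq:general}
f(\widehat x_i(T))-f(x_*)\le
\frac{R^2+(D^2+4mL^2R^2)\,Q_T}{2S_T}+\frac{8\tau LD\,Q_T}{S_T}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemma}.
\end{proof}

The first term is the usual error of a centralized sub-gradient method, with $D$
bounding the primal sub-gradients. The second term accounts for the disagreement
between the outputs. The network enters only through $\tau$. Inserting the
stepsize of \cite{KL} gives the main theorem.

\begin{theorem}\label{thm:rate}\textsc{(Convergence Rate)}
Let $\alpha(t)=R/\sqrt{t+1}$ and $\eta\alpha(0)\le1$. For every agent $i$ and
every $T\ge2$,
\begin{equation}\label{eq:rate}
f(\widehat x_i(T))-f(x_*)\le\frac{RC_0\log T}{\sqrt T-1}\le\frac{RC\log T}{\sqrt T-1},
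\end{equation}
where
\begin{align*}
C_0&\coloneqq\frac12+\frac52mL^2R^2+\frac58D^2+10\tau LD,\\
C&\coloneqq1+\frac52mL^2R^2+20L^2\left(1+\frac{nm^{3/2}LR}{\eta}\right)^2
\left(\frac{\log(T\sqrt{nT})}{1-\sigma}\right)^{3/2}.
\end{align*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

The bound with $C$ is \cite[Theorem~2]{KL}, stated there under the stronger
hypothesis $\eta\alpha(t)\le\frac12$. Since $C_0$ does not depend on $T$, the
first inequality saves a factor of order $\log^{3/2}T$.

Our indexing of $\widehat x_i(T)$ is the one used in the proofs of \cite{KL},
while the pseudocode there averages up to time $T+1$. The theorem holds under
both conventions. Indeed, $Q_T/S_T$ is a running weighted mean of the
non-increasing sequence $\alpha(t)$, so the right side of \eqref{eq:general} is
non-increasing in $T$.

The outputs may lie outside $\mathcal X$. As in \cite{KL}, we measure this by
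\[
v_T\coloneqq\Big\|\Big[\frac1n\sum_{i=1}^ng(\widehat x_i(T))\Big]_+\Big\| .
\]

\begin{theorem}\label{thm:viol}\textsc{(Constraint Violation Bound)}
Under the hypotheses of Lemma~\ref{lem:main},
\begin{equation}\label{eq:viol}
v_T^2\le4\kappa_T^2\|\lambda_*\|^2+2\kappa_T\varepsilon_T,
\end{equation}
where $\kappa_T\coloneqq\eta+1/S_T$ and
$\varepsilon_T\coloneqq\big(R^2+(D^2+16mL^2R^2+8\tau LD)Q_T\big)/S_T$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:viol}.
\end{proof}

Fix $\eta$ and take $\alpha(t)=R/\sqrt{t+1}$. Then $\kappa_T\to\eta$ and
$\varepsilon_T=\mathcal O(\log T/\sqrt T)$. Since $\eta\le1/R$, we obtain
$\limsup_Tv_T^2\le4\eta^2\|\lambda_*\|^2=\mathcal O(\eta)$. If $g(x_*)\prec0$,
then $\lambda_*=0$ and $v_T^2=\mathcal O(\eta\log T/\sqrt T)$. These are the two
assertions of \cite[Theorem~3]{KL}. As in that paper, the implied constant in the
second one depends on $\eta$ through the sub-gradient bound.

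\section{Distributed Stochastic Primal-Dual Method}\label{sec:stoch}

In the stochastic method of \cite{KL}, each agent evaluates the sub-gradient of
only one constraint per iteration. Given the past, agent $i$ draws an index
$K_i(t)$ with law $\lambda_i(t)/\|\lambda_i(t)\|_1$, or uniformly if
$\lambda_i(t)=0$. It then runs Algorithm~\ref{alg} with $d_i(t)$ replaced by
\[
\widetilde d_i(t)\coloneqq\nabla f_i(x_i(t))+\|\lambda_i(t)\|_1\nabla g_{K_i(t)}(x_i(t)),
\]
whose conditional mean is $d_i(t)$.

\subsection{Convergence Rate and Constraint Violation Bounds}

\begin{theorem}\label{thm:stoch}
Run the stochastic method with $\alpha(t)=R/\sqrt{t+1}$ and $\eta\alpha(0)\le1$,
and let $T\ge2$.
\begin{itemize}
\item[(i)] With probability at least $1-1/T$, all agents satisfy
$f(\widehat x_i(T))-f(x_*)\le RC\log T/(\sqrt T-1)$, and \eqref{eq:viol} holds
with $\varepsilon_T$ increased by $4\sqrt5\,aLR\log T/(\sqrt T-1)$.
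\item[(ii)] Every agent satisfies
$\expect[f(\widehat x_i(T))]-f(x_*)\le RC_0\log T/(\sqrt T-1)$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:stoch}.
\end{proof}

This recovers \cite[Theorems~4 and~5]{KL}, and shows that the additional term in
the high probability rate of \cite{KL} can be omitted.

\section{Conclusion and Discussion}\label{sec:concl}

We have derived the guarantees of the distributed regularized primal-dual method
by averaging over time before comparing the agents. The network part of the proof
uses only the zero initialization and the fact that each update is within
$D\alpha(t)$ of plain averaging. It therefore applies to other methods with these
properties. It does rely on $W$ being fixed, since $W$ is taken outside a sum
over time. It would be interesting to find an equally short argument for
time-varying networks.

\appendices
\section{Proofs of Main Results}

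\subsection{Proof of Lemma \ref{lem:main}}\label{app:lemma}

We omit the argument $t$ within a single iteration, and write $\widehat x_j$ for
$\widehat x_j(T)$. Put $h(x)\coloneqq g(x)-g(x_*)$. Since $x_*$ is feasible and
each $g_k$ is $L$-Lipschitz,
\begin{equation}\label{eq:h}
g(x)\preceq h(x)\quad\text{and}\quad|h_k(x)|\le2LR\qquad\text{for all }x\in\ball .
\end{equation}

\emph{Step 1: The multipliers stay in a box.}
All coordinates of all $\lambda_j(t)$ lie in $[0,2LR/\eta]$. This holds at $t=0$.
If it holds at time $t$, then by \eqref{eq:h} the convex combination
$\gamma_j=(1-\eta\alpha)\lambda_j+\eta\alpha\cdot g(x_j)/\eta$ has coordinates at
most $2LR/\eta$. Averaging and taking positive parts preserve this bound.
Consequently,
\begin{equation}\label{eq:box}
\|\lambda_j\|_1\le2a\quad\text{and}\quad\|d_j\|\le L(1+\|\lambda_j\|_1)\le D .
\end{equation}

\emph{Step 2: The average local cost is almost optimal.}
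Define
\[
E_j(t)\coloneqq\|x_j-x_*\|^2+\|\lambda_j\|^2,\qquad
z_j\coloneqq\big(x_j-x_*-\alpha d_j,\ \lambda_j+\alpha h(x_j)\big)\in\real^{d+m}.
\]
Projection onto $\ball$ does not increase the distance to $x_*$. Moreover,
$\gamma_j\preceq\lambda_j+\alpha h(x_j)$, and $u\preceq w$ implies
$\|[u]_+\|\le\|w\|$. Therefore
\[
E_i(t+1)\le\Big\|\sum_jW_{ij}z_j\Big\|^2\le\sum_jW_{ij}\|z_j\|^2 .
\]
The sub-gradient inequality gives
$\langle d_j,x_j-x_*\rangle\ge f_j(x_j)-f_j(x_*)+\langle\lambda_j,h(x_j)\rangle$.
When we expand $\|z_j\|^2$, the terms $\langle\lambda_j,h(x_j)\rangle$ thus
cancel, leaving
\begin{equation}\label{eq:onestep}
\|z_j\|^2\le E_j(t)-2\alpha\big(f_j(x_j)-f_j(x_*)\big)+\alpha^2(D^2+4mL^2R^2).
\end{equation}
Average over the agents, using $\sum_iW_{ij}=1$, and sum over $t<T$. Since
$E_j(0)\le R^2$, $E_j(T)\ge0$ and each $f_j$ is convex, we get
\begin{equation}\label{eq:local}
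\frac1n\sum_jf_j(\widehat x_j)-f(x_*)\le\frac{R^2+(D^2+4mL^2R^2)Q_T}{2S_T}.
\end{equation}

\emph{Step 3: The outputs are almost fixed by $W$.}
Let $X(t)$ and $\widehat X$ be the matrices with rows $x_i(t)$ and
$\widehat x_i$. The rows of $WX(t)$ lie in $\ball$, so \eqref{eq:box} and the
non-expansiveness of the projection give
$\|X(t+1)-WX(t)\|_\infty\le D\alpha(t)$. As $X(0)=0$, induction with \eqref{eq:W}
gives $\|X(k)\|_\infty\le DS_k$. Hence, for every $k\ge1$,
\[
\Big\|\sum_{t<k}(I-W)X(t)\Big\|_\infty
=\Big\|\sum_{t<k}\big(X(t+1)-WX(t)\big)-X(k)\Big\|_\infty
\le2D\sum_{t<k}\alpha(t).
\]
Add these inequalities for $k=1,\dots,T$ with the non-negative weights
$w_k=\alpha(k-1)-\alpha(k)$ for $k<T$ and $w_T=\alpha(T-1)$. On both sides, the
term with index $t$ receives total weight $\sum_{k>t}w_k=\alpha(t)$. The triangle
inequality therefore yields
\begin{equation}\label{eq:residual}
S_T\,\|(I-W)\widehat X\|_\infty\le2DQ_T .
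\end{equation}

\emph{Step 4: The outputs almost agree.}
Let $\bar x\coloneqq\frac1n\sum_j\widehat x_j$, and let $Z$ have rows
$\widehat x_i-\bar x$. These rows sum to zero, and $(I-W)Z=(I-W)\widehat X$.
Applying \eqref{eq:W} to the identity $Z=\sum_{k=0}^{\tau-1}W^k(I-W)Z+W^\tau Z$
gives
\begin{equation}\label{eq:absorb}
\|Z\|_\infty\le\tau\|(I-W)\widehat X\|_\infty+\sqrt n\,\sigma^\tau\|Z\|_\infty .
\end{equation}
By the choice of $\tau$, we have
$\sqrt n\,\sigma^\tau\le\sqrt n\,e^{-(1-\sigma)\tau}\le\frac12$. Moving the last
term to the left and using \eqref{eq:residual}, we find
\begin{equation}\label{eq:agree}
\max_i\|\widehat x_i-\bar x\|\le4\tau DQ_T/S_T .
\end{equation}
Thus $f_j(\widehat x_i)\le f_j(\widehat x_j)+8\tau LDQ_T/S_T$ for all $i,j$.
Averaging over $j$ and using \eqref{eq:local} proves \eqref{eq:general}.
\hfill$\square$

\subsection{Proof of Theorem \ref{thm:rate}}\label{app:rate}

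For $T\ge2$ we have $\log T\ge\frac23$, and comparison with integrals gives
\begin{equation}\label{eq:sums}
S_T\ge2R(\sqrt T-1),\qquad Q_T\le R^2(1+\log T)\le\tfrac52R^2\log T .
\end{equation}
Substituting in \eqref{eq:general}, and using $\frac14\le\frac12\log T$, gives
the first inequality in \eqref{eq:rate}.

To compare the constants, let $\ell\coloneqq\log(T\sqrt{nT})/(1-\sigma)$. From
$T\sqrt{nT}\ge\sqrt2\cdot2\sqrt n$, $\log(2\sqrt2)>1$ and $\log\sqrt2>\frac14$,
we get $\ell\ge1$ and $\tau\le\ell+\frac34$. Hence $\frac54+10\tau\le20\ell$, and
\[
\tfrac58D^2+10\tau LD\le L^2\Big[\big(\tfrac54+10\tau\big)(1+2a)+\tfrac52a^2\Big]
\le20\ell L^2(1+a)^2-10L^2a^2 .
\]
Since $\ell\le\ell^{3/2}$ and $a\le nm^{3/2}LR/\eta$, it follows that
\begin{equation}\label{eq:slack}
C_0+\tfrac12+10L^2a^2\le C .
\end{equation}
In particular, $C_0\le C$. \hfill$\square$

\section{Proofs of the Companion Results}

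\subsection{Proof of Theorem \ref{thm:viol}}\label{app:viol}

Let $\bar\lambda(t)\coloneqq\frac1n\sum_j\lambda_j(t)$, and put
$p\coloneqq\bar\lambda(T)$ and
$q\coloneqq S_T^{-1}\sum_{t<T}\alpha(t)\bar\lambda(t)$. Average the inequality
$\lambda_i(t+1)\succeq\sum_jW_{ij}\gamma_j(t)$ over $i$ and sum over $t<T$. By
convexity of the $g_k$, this gives
$\frac1n\sum_jg(\widehat x_j)\preceq p/S_T+\eta q$. Hence, by the
Cauchy--Schwarz inequality,
\begin{equation}\label{eq:v1}
v_T^2\le\big(\|p\|/S_T+\eta\|q\|\big)^2\le\kappa_T\big(\|p\|^2/S_T+\eta\|q\|^2\big).
\end{equation}

Now repeat Step~2, keeping the regularizer. That is, take the second block of
$z_j$ to be $\lambda_j+\alpha(h(x_j)-\eta\lambda_j)$, which still dominates
$\gamma_j$. By Step~1, the coordinates of $h(x_j)-\eta\lambda_j$ are at most
$4LR$ in absolute value. So the right side of \eqref{eq:onestep} gains the term
$-2\alpha\eta\|\lambda_j\|^2$, and $4mL^2R^2$ becomes $16mL^2R^2$. Sum as before,
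retain $E_j(T)\ge\|\lambda_j(T)\|^2$, and apply Jensen's inequality to obtain
\begin{equation}\label{eq:v2}
\frac{\|p\|^2}{S_T}+2\eta\|q\|^2\le
2\Big(f(x_*)-\frac1n\sum_jf_j(\widehat x_j)\Big)+\frac{R^2+(D^2+16mL^2R^2)Q_T}{S_T}.
\end{equation}
Since $g(\bar x)\preceq\frac1n\sum_jg(\widehat x_j)$, inequality \eqref{eq:KT}
gives $f(x_*)-f(\bar x)\le\|\lambda_*\|v_T$. By \eqref{eq:agree}, we also have
$f(\bar x)-\frac1n\sum_jf_j(\widehat x_j)\le4\tau LDQ_T/S_T$. The right side of
\eqref{eq:v2} is therefore at most $2\|\lambda_*\|v_T+\varepsilon_T$. Combining
this with \eqref{eq:v1} gives
\[
v_T^2\le2\kappa_T\|\lambda_*\|v_T+\kappa_T\varepsilon_T
\le\tfrac12v_T^2+2\kappa_T^2\|\lambda_*\|^2+\kappa_T\varepsilon_T,
\]
which proves \eqref{eq:viol}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:stoch}}\label{app:stoch}

The dual update is unchanged and
$\|\widetilde d_j\|\le L(1+\|\lambda_j\|_1)$, so Steps~1, 3 and~4 hold on every
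sample path. Let $\mathcal F_t$ be generated by the draws before time $t$, and
set
\[
Y_t\coloneqq\frac{\alpha(t)}n\sum_j\|\lambda_j\|_1
\langle\nabla g_{K_j}(x_j),x_j-x_*\rangle,\qquad
M\coloneqq\sum_{t<T}\big(\expect[Y_t\mid\mathcal F_t]-Y_t\big).
\]
The $t$-th term of $M$ equals
$\frac{\alpha(t)}n\sum_j\langle d_j-\widetilde d_j,x_j-x_*\rangle$. Using
$\widetilde d_j$ in Step~2 therefore adds $M/S_T$ to the right sides of
\eqref{eq:local} and \eqref{eq:general}, and $2M/S_T$ to that of \eqref{eq:v2}.
Since $\expect M=0$, part~(ii) follows from \eqref{eq:sums}.

For part~(i), we use the Azuma--Hoeffding inequality in the following form
\cite{McD}. If the $t$-th increment of a martingale starting at zero lies,
conditionally on the past, in an interval of deterministic length $c_t$, then its
final value exceeds $\delta>0$ with probability at most
$\exp(-2\delta^2/\sum_tc_t^2)$. By \eqref{eq:box}, $|Y_t|\le4aLR\,\alpha(t)$, so
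we may take $c_t=8aLR\,\alpha(t)$. With probability at least $1-1/T$, we then
have
\[
\frac M{S_T}\le\frac{aLR\sqrt{32\,Q_T\log T}}{S_T}
\le2\sqrt5\,aL\cdot\frac{R\log T}{\sqrt T-1},
\]
where the second inequality uses \eqref{eq:sums}. On this event, the proof in
Appendix~\ref{app:viol} gives the stated constraint violation bound. The
objective bound follows from \eqref{eq:slack}, because
$2\sqrt5\,aL\le\frac12+10L^2a^2$. \hfill$\square$

\end{document}
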